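\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\x}{\boldsymbol x}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title{Exact Maximum Likelihood Ranking of the Core of a\\
Logistic Random Graph in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood reordering for the logistic core--periphery model of Tudisco
and Higham is NP-hard, and their nonlinear spectral method solves a relaxation
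instead. We show that on graphs drawn from the model the discrete problem can be
solved exactly, apart from the internal order of the most peripheral nodes. For
fixed model parameters and any fixed $\eps>0$, with probability tending to one, a
deterministic algorithm finds the top $(1-\eps)n$ positions of a maximum
likelihood ordering in $n^{2+o(1)}$ operations. The graphs are dense, so this cost
is almost linear in the number of edges. The same computation gives an optimal
Borgatti--Everett core of every size up to $(1-\eps)n$. The algorithm needs no
model parameters, and it solves both optimization problems to the same extent on a
wider class of dense random graphs with nested edge probabilities. In contrast,
the nonlinear spectral ordering with fixed exponents $p>\alpha>1$, the degree
ordering and the planted ordering itself all miss the optimum by
$\Omega(\sqrt n)$ positions per node in expectation.
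\end{abstract}

\section{Motivation}\label{sec:mot}
Many networks are arranged around a \emph{core}, whose nodes link to all parts of
the system, and a \emph{periphery}, whose nodes seldom link to one another. When
the nodes arrive in no particular order, this arrangement is usually sought by
optimizing a quality function. Two basic versions of the task are
\begin{itemize}
\item \emph{partitioning}, in which a core of prescribed size is chosen to meet as
many edges as possible, as proposed by Borgatti and Everett \cite{BE}, and
\item \emph{ranking}, in which the nodes receive the ranks $1,\dots,n$ so that the
sum, over all edges, of the larger of the two ranks is maximal, as proposed by
Tudisco and Higham \cite{TH}.
\end{itemize}
Both are NP-hard. Tudisco and Higham proved that the second is maximum likelihood
estimation for a logistic random graph. They then relaxed it to a nonlinear
eigenvalue problem, and their guarantees concern the relaxed problem. Two
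questions remain. How near to the discrete optimum does the relaxation come? And
for graphs generated by the model, is any relaxation needed?

We address both questions for a class of dense random graphs that contains the
logistic model with fixed parameters. Theorem~\ref{thm:main} states that, for fixed
$\eps>0$ and with probability tending to one, $n^{2+o(1)}$ operations suffice to
find the top $(1-\eps)n$ positions of an optimal ranking, and an optimal core of
every size up to $(1-\eps)n$. For comparison, one step of the nonlinear spectral
iteration costs order $n^2$ on these graphs. Theorem~\ref{thm:compare} states that
the spectral ranking, with fixed exponents $p>\alpha>1$, is in expectation
$\Omega(\sqrt n)$ positions per node from the nearest optimum. We do not obtain the
order of the lowest $\eps n$ nodes in polynomial time. For the complete ranking
our bound is $\exp(n^{3/4+o(1)})$.

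The main difficulty is that the planted ordering is also $\Omega(\sqrt n)$
positions per node from the optimum. Exact algorithms for planted problems
typically recover the planted solution and then repair it locally. Here, even if
the planted ordering were supplied, there would be $\exp(\Omega(\sqrt n))$ sets to
consider at each level. We show that the optimum is instead tracked, to
logarithmic accuracy, by the solutions of the fixed point equations
\[
Q=\{v:\ v\text{ has at most }L\text{ neighbours in }Q\}.
\]
These solutions are found by local search. We also show that some of them are
shared by all optimal rankings, which separates the core from the part of the
periphery that we leave unsolved.

Section~\ref{sec:bg} fixes notation and reviews earlier work, and
section~\ref{sec:model} describes the random graphs. The optimum is located in
section~\ref{sec:exact}, with the algorithm following in
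subsection~\ref{subsec:alg}. Section~\ref{sec:compare} treats the spectral and
degree rankings, and section~\ref{sec:disc} discusses the limits of the results.

\section{Background}\label{sec:bg}
\subsection{Notation}
Graphs are simple and undirected, with node set $V=[n]=\{1,\dots,n\}$ and adjacency
matrix $A=(a_{ij})$. For $S\subseteq V$, let $\one_S$ be its indicator vector,
$e(S)$ the number of edges inside $S$, and $d(v,S)$ the number of neighbours of $v$
in $S$. If $\x=\one_P-\one_Q$, then
\begin{equation}\label{eq:expand}
e(P)-e(Q)=\sum_v x_v\,d(v,Q)+\tfrac12\x^TA\x=\tfrac12\x^TA(\one_P+\one_Q).
\end{equation}

An \emph{ordering} is a permutation $\pi$ of $[n]$, where $\pi_v$ is the rank of
$v$ and high ranks belong to the core. Its \emph{prefix} at level $j\in\mathbb Z$
is $P_j=\{v:\pi_v\le j\}$; in particular $P_j=V$ for $j\ge n$. We compare sets with
the prefixes $T_j$ of a reference ordering $\tau$. A \emph{$\tau$-interval} is a set
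$T_j\setminus T_i$. For a set $P$ of size $j$,
\begin{itemize}
\item its \emph{flux} is $|P\setminus T_j|$, and
\item its \emph{spread} is the least $W\ge0$ with
$T_{j-W}\subseteq P\subseteq T_{j+W}$.
\end{itemize}
The flux is at most the spread, and consecutive prefixes of an ordering have fluxes
that differ by at most one. If $P\ne T_j$, its \emph{extreme pair} $(u,v)$ consists
of the $\tau$-last node of $P$ and the $\tau$-first node outside $P$. Then
$\tau_v\le j<\tau_u$, and the spread is at most $\tau_u-\tau_v$.

We write $\ell=\log n$ and $\Lambda=\sqrt{n\ell}$, and always take $n$ sufficiently
large. Constants, including those in $O(\cdot)$, may depend on the fixed number
$\eps\in(0,1)$ and on the model parameter $\kappa$ introduced below.

\subsection{Two Discrete Quality Functions}
The ranking problem of \cite{TH} is to maximize
$f_\infty(\pi)=\sum_{i,j}a_{ij}\max\{\pi_i,\pi_j\}$. An edge $uv$ fails to lie
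inside $P_j$ for exactly $\max\{\pi_u,\pi_v\}$ levels $j\ge0$, so
$f_\infty(\pi)=2\sum_{j=0}^n(e(V)-e(P_j))$. The problem is therefore
\begin{equation}\label{eq:rank}
\min_\pi\ \sum_{j=1}^n e(P_j),
\end{equation}
and we call its solutions \emph{optimal orderings}. The partitioning problem of
\cite{BE}, in the form given in \cite{TH}, asks for a core of size $n-j$ that meets
the most edges. In terms of the periphery it reads
\begin{equation}\label{eq:part}
\min_{|P|=j}\ e(P).
\end{equation}
Solutions of \eqref{eq:part} for different $j$ need not be nested, so they do not
by themselves solve \eqref{eq:rank}.

Replacing $u\in P$ by $v\notin P$ changes $e(P)$ by $d(v,P)-d(u,P)-a_{uv}$.
Exchanging two ranks thus shows that an optimal ordering satisfies
\begin{equation}\label{eq:swap}
\sum_{j=\pi_u}^{\pi_v-1}\big(d(u,P_j)-d(v,P_j)\big)\le0
\qquad\text{whenever }\pi_u<\pi_v .
\end{equation}

\subsection{Earlier Approaches to the Optimization Problem}
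Problem \eqref{eq:part} contains the independent set problem. After the ranks are
reversed, \eqref{eq:rank} is the min sum vertex cover problem, which Feige,
Lov\'asz and Tetali \cite{FLT} proved NP-hard to approximate within some constant
factor. Bansal et al.\ \cite{BBFT} gave a $16/9$-approximation. Approximation
schemes are available for dense arrangement problems \cite{AFK}. Exact methods use
branch and bound \cite{Brusco}, or assume that a structural parameter is small; see
for example \cite{AKP}.

In network science, the usual tools are simulated annealing \cite{Rombach}, belief
propagation \cite{ZMN} and spectral relaxation \cite{TH}. Yanchenko, Sengupta and
Mukherjee \cite{YSM} prove that the Borgatti--Everett optimum recovers a well
separated planted core, and use a greedy heuristic to compute it. None of these
works gives a polynomial time exact algorithm for the random instances considered
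here.

The closest result in spirit is due to Braverman and Mossel \cite{BM}, who compute
a maximum likelihood ranking from noisy comparisons in polynomial time. We borrow
two of their ideas: testing an optimal ordering against a locally re-sorted one,
and dynamic programming around an almost correct list. In their setting the
optimum lies within $O(\log n)$ positions of the planted ordering, which is false
in ours. Coja-Oghlan \cite{CO} finds minimum bisections of planted random graphs in
a regime where the planted bisection need not be optimal. Two further ideas lie
behind subsection~\ref{subsec:stable}. That random linear terms separate competing
solutions is a principle of smoothed analysis \cite{BV}. Conditioning on a given
configuration being a local optimum is familiar from the counting of metastable
states \cite{TE}, and is related to the planting argument of \cite{ACO}.

\section{Nested Core--periphery Random Graphs}\label{sec:model}
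\begin{definition}\label{def:model}
Fix $\kappa\in(0,1/2)$. In a \emph{nested random graph}, each pair $i\ne j$ is joined
independently with probability $\rho_{ij}$, where $\bar A=(\rho_{ij})$ is a symmetric
$n\times n$ matrix with entries in $[\kappa,1-\kappa]$ such that, for $i<n$,
\[
0\le\rho_{i+1,j}-\rho_{ij}\le\frac1{\kappa n}\ \text{ for all }j,
\qquad
\rho_{i+1,j}-\rho_{ij}\ge\frac\kappa n\ \text{ for }j\le i .
\]
\end{definition}
The identity is the \emph{planted ordering}. It is used only in the analysis, and
the algorithm receives the graph under an arbitrary relabelling.

The logistic model of \cite{TH} has
\[
\rho_{ij}=\big(1+e^{-s(\max\{i,j\}/n-t)}\big)^{-1}.
\]
It is nested for all fixed $s>0$ and $t\in\mathbb R$, and its optimal orderings are
exactly its maximum likelihood orderings \cite[Theorem~3.1]{TH}. More generally, we
may take $\rho_{ij}=K(i/n,j/n)$ for any symmetric $C^1$ kernel
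$K:[0,1]^2\to(0,1)$ with positive partial derivatives.

Put $\mu_v(j)=\sum_{l\le j}\rho_{vl}$ and $\mu(j)=\mu_j(j)$. The increments of $\mu$
lie in $[\kappa,1+1/\kappa]$. Since $\min\{i,j\}\ge ij/n$, for $u>v$ and $j\in[n]$ we
have
\begin{equation}\label{eq:drift}
\mu_u(j)-\mu_v(j)\ge\frac\kappa n\sum_{i=v}^{u-1}\min\{i,j\}
\ge\frac{\kappa\,u\,j}{2n^2}\,(u-v).
\end{equation}
By Hoeffding's inequality and a union bound, with probability $1-O(n^{-2})$,
\begin{align}
d(v,J)&=\sum_{l\in J}\rho_{vl}+O\big(\sqrt{|J|\ell}\,\big)
&&\text{for all nodes $v$ and planted intervals $J$,}\label{eq:B1}\\
\x^T(A-\bar A)\x&=O\big(\|\x\|_1^{3/2}\sqrt\ell\,\big)
&&\text{for all }\x\in\{0,\pm1\}^n.\label{eq:B2}
\end{align}
For \eqref{eq:B2}, note that at most $(2n)^b$ vectors have $\|\x\|_1=b$, and each
form involves at most $b^2$ edges. We call a graph \emph{typical} if it satisfies
\eqref{eq:B1} and \eqref{eq:B2}.

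\section{Exact Method for Core--periphery Detection}\label{sec:exact}
We first prove a deterministic lemma that halves the distance between an optimal
ordering and a suitable reference ordering. Applied to the planted ordering, it
reaches distance $O(\Lambda)$. We then construct better reference orderings from the
graph, and the same lemma reaches distance $O(\ell)$.

\subsection{A Contraction Principle for Optimal Orderings}
In this subsection the graph and the reference ordering $\tau$ are arbitrary, and
$W\ge1$ and $y>5W$ are integers. We assume that
\begin{equation}\label{eq:hyp}
\text{$\pi$ is optimal, and $P_j$ has spread at most $W$ for $|j-y|\le4W$.}
\end{equation}

\begin{lemma}\label{lem:resort}
Under \eqref{eq:hyp} there are sets $P'_j$ with $|P'_j|=|P_j|$, for $|j-y|\le4W$,
such that
\begin{enumerate}
\item[(a)] $\sum_j\big(e(P_j)-e(P'_j)\big)\le0$;
\item[(b)] $P'_j$ has spread at most $W$, and $P'_j=T_j$ for $|j-y|\le3W$;
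\item[(c)] there is a perfect matching $\cM_j$ from $P_j\setminus P'_j$ to
$P'_j\setminus P_j$, with at most $W$ pairs, in which each pair $(u,v)$ has
$\tau_u>\tau_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rearrange the nodes of $P_{y+4W}\setminus P_{y-4W}$ according to $\tau$, and let
$P'_j$ be the new prefixes. Optimality gives (a). By construction
$|P'_j\cap T_i|\ge|P_j\cap T_i|$ for every $i$, so the spread does not increase. For
$|j-y|\le3W$ we have $P_{y-4W}\subseteq T_j\subseteq P_{y+4W}$, and hence
$P'_j=T_j$. For (c), list both set differences in $\tau$-order and match them in
turn. The inequality above gives $\tau_u>\tau_v$. The two differences are disjoint
subsets of $T_{j+W}\setminus T_{j-W}$, so there are at most $W$ pairs.
\end{proof}

\begin{lemma}\label{lem:halve}
For each $c>0$ there is $\delta>0$ with the following property. Let $W$ be even,
assume \eqref{eq:hyp}, and put $J=T_{y+5W}\setminus T_{y-5W}$. Suppose that
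\begin{enumerate}
\item[(R1)] $d(u,T_j)-d(v,T_j)\ge c(\tau_u-\tau_v)-\delta W$ for all $u,v\in J$ with
$\tau_u>\tau_v$ and all $|j-y|\le4W$;
\item[(R2)] $|\x^TA\x|\le\delta W^2$ for all $\x\in\{0,\pm1\}^n$ that are supported in
$J$ and have sum zero.
\end{enumerate}
Then \eqref{eq:hyp} holds with $W/2$ in place of $W$.
\end{lemma}
\begin{proof}
Expanding $e(P_j)$ and $e(P'_j)$ about $T_j$ by \eqref{eq:expand} gives
\[
e(P_j)-e(P'_j)\ge c\sum_{(u,v)\in\cM_j}(\tau_u-\tau_v)-2\delta W^2 .
\]
Let $b_j$ be the flux of $P_j$. For $|j-y|\le3W$, the matching joins $b_j$ distinct
ranks above $j$ to $b_j$ distinct ranks at most $j$, so the last sum is at least
$b_j^2$. Lemma~\ref{lem:resort}(a) now yields
$c\sum_{|j-y|\le3W}b_j^2\le18\delta W^3$. Let $b\le W$ be the largest $b_j$ in this
range. At least $b/2$ levels of the range have flux at least $b/2$, and therefore
$b\le(144\delta/c)^{1/3}W$.

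Suppose $|j-y|\le2W$ and $P_j\neq T_j$, and let $(u,v)$ be the extreme pair. Both
nodes lie in $J$. From $P_{j-W}\subseteq T_j\subseteq P_{j+W}$ we get
$j-W<\pi_u<\pi_v\le j+W$. By \eqref{eq:swap}, some level $i$ with $|i-y|\le3W$ has
$d(u,P_i)\le d(v,P_i)$, so that $d(u,T_i)-d(v,T_i)\le2b$. Then (R1) gives
$c(\tau_u-\tau_v)\le2b+\delta W$, which is at most $cW/2$ when $\delta$ is small.
\end{proof}

\subsection{Coarse Location of the Optimum}
In this subsection, flux and spread refer to the planted ordering.

\begin{lemma}\label{lem:growth}
In a typical graph, let $P$ have size $k$ and flux $b$, and put
$\x=\one_P-\one_{[k]}$. Then
\[
\x^TA\one_{[k]}\ge-O(b\sqrt{k\ell}),\qquad
\x^TA\one_P\ge\frac{\kappa(k-1)b^2}{6n}-O(b\sqrt{k\ell}).
\]
\end{lemma}
\begin{proof}
As $b\le k$, replacing $A$ by $\bar A$ changes either form by $O(b\sqrt{k\ell})$, by
\eqref{eq:B1} and \eqref{eq:B2}. Let $q_i=|P\cap[i]|$. For any set $S$, summation by
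parts gives
\[
\x^T\bar A\one_S=\sum_{l\in S}\sum_{i=1}^{n-1}
\big(\min\{i,k\}-q_i\big)(\rho_{i+1,l}-\rho_{il}),
\]
in which every term is nonnegative. This proves the first bound. For $S=P$, the
terms with $i\ge k$ and $l\le i$ contribute at least
$(\kappa/n)\sum_{i=k}^{n-1}(k-q_i)q_i$. Here $k-q_i$ takes each of the values
$1,\dots,b$, and
$\sum_{r=1}^br(k-r)=b(b+1)(3k-2b-1)/6\ge(k-1)b^2/6$.
\end{proof}

\begin{lemma}\label{lem:coarse}
In a typical graph, every prefix $P_j$ of an optimal ordering has flux
$O(n^{3/4}\ell^{1/4})$. If $j\ge\eps n/16$, then $P_j$ has spread $O(\Lambda)$.
\end{lemma}
\begin{proof}
Let $b_j$ be the flux of $P_j$. By \eqref{eq:expand}, Lemma~\ref{lem:growth} and the
arithmetic--geometric mean inequality,
$e(P_j)-e([j])\ge\kappa(j-1)b_j^2/(24n)-O(n\ell)$. Optimality then gives
$\sum_j(j-1)b_j^2=O(n^3\ell)$. Let $b=\max_jb_j$. At least $b/2$ levels have
$j\ge b_j\ge b/2$, so $b^4=O(n^3\ell)$.

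Next let $(u,v)$ be the extreme pair of some $P_y\ne[y]$ with $y\ge\eps n/32$. Then
$u>y$ and $\pi_u\le y<\pi_v$, so the levels in \eqref{eq:swap} have average at least
$y/2$. At each level, $d(\cdot,P_j)=\mu_\cdot(j)+O(b+\Lambda)$. Hence \eqref{eq:swap}
and \eqref{eq:drift} give $u-v=O(b+\Lambda)$, and $P_y$ has spread at most $n^{0.8}$.

Finally fix $y\in[\eps n/16,n]$, and let $K\Lambda\le W\le2n^{0.8}$ for a large
constant $K$. Condition (R1) follows from \eqref{eq:drift} and \eqref{eq:B1}, with
$c$ independent of $K$. The entries of $\bar A$ vary by $O(W/n)$ on $J\times J$, so
the form in (R2) is $O(W^3/n+W^{3/2}\sqrt\ell)=o(W^2)$. Starting from a power of two
in $[n^{0.8},2n^{0.8}]$, apply Lemma~\ref{lem:halve} until $W<K\Lambda$.
\end{proof}

We now introduce the sets that the algorithm computes.

\begin{definition}
Let $L\ge0$ be an integer. A set $Q$ is \emph{$L$-stable} if
$Q=\{v:d(v,Q)\le L\}$. It is \emph{weakly $L$-stable} if $d(u,Q)\le L+1$ for all
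$u\in Q$ and $d(v,Q)\ge L$ for all $v\notin Q$.
\end{definition}

Adding or removing a node that violates $L$-stability lowers the potential
\begin{equation}\label{eq:potential}
\Psi_L(Q)=e(Q)-(L+\tfrac12)|Q|
\end{equation}
by at least $1/2$, so $L$-stable sets exist. Both $L$-stable and $(L+1)$-stable sets
are weakly $L$-stable. Set
\[
M=\lceil n^{0.55}\rceil,\quad
\cL=\{L\in\mathbb Z:\mu(\lceil\eps n/8\rceil)\le L\le\mu(n)+M\},\quad
k_L=\max\{k\in[n]:\mu(k)\le L\}.
\]

\begin{lemma}\label{lem:coarsestable}
In a typical graph, let $Q$ be weakly $L$-stable of size $k$, where $L\in\cL$ or
$k\ge\eps n$. Then $Q$ has spread $O(\Lambda)$, every node satisfies
$d(v,Q)=\mu_v(k)+O(\Lambda)$, and $\min\{L,\mu(n)\}=\mu(k)+O(\Lambda)$. In particular,
$k=k_L+O(\Lambda)$ when $L\in\cL$.
\end{lemma}
\begin{proof}
If $Q\ne V$ then $k\ge L$, so $k=\Omega(n)$ in all cases. Let $b$ be the flux and
$\x=\one_Q-\one_{[k]}$. Weak stability gives $\x^TA\one_Q\le b$, so $b=O(\Lambda)$ by
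Lemma~\ref{lem:growth}. The estimate of $d(v,Q)$ follows from \eqref{eq:B1}. If
$Q\ne[k]$, its extreme pair has $d(u,Q)\le d(v,Q)+1$, and so $u-v=O(\Lambda)$ by
\eqref{eq:drift}. Some $u\ge k$ belongs to $Q$, which gives
$L\ge\mu(k)-O(\Lambda)$. If $k<n$, some $v\le k+1$ lies outside $Q$, which gives
$L\le\mu(k)+O(\Lambda)$. The last claim follows from the bounds on the increments of
$\mu$.
\end{proof}

\subsection{Fine Structure of Stable Sets}\label{subsec:stable}
A stable set depends on the whole graph, so we cannot treat the degrees into it as
independent. There are also too many possible sets for a direct union bound. We
shall fix a set, condition on its stability, and show that the graph is then very
likely to be regular near the threshold $L$. This regularity in turn limits the
number of stable sets, which allows the conditioning to be removed.

Fix $L\in\cL$; all estimates will be uniform in $L$. Put
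\[
I=\{v\in V:|v-k_L|\le M\},\qquad Z=[k_L-M-1],\qquad\rho=\rho_{k_Lk_L},\qquad
B=\lceil n^{0.4}\rceil.
\]
Let $A_I$ be the subgraph induced on $I$, and let $Y_v=d(v,Z)$ for $v\in I$. The
variables $Y_v$ and the edges of $A_I$ are mutually independent. We have
$\EE Y_v=L+O(M)$, and $\rho_{uv}=\rho+O(M/n)$ for $u,v\in I$. Everything in this
subsection is a function of $A_I$ and the $Y_v$, and the graph is not assumed to be
typical.

Call $Q$ \emph{local} if $Z\subseteq Q\subseteq Z\cup I$. For a local $Q$ and $v\in I$
write
\[
D_v=d(v,Q)=Y_v+d(v,Q\cap I),\qquad \beta_v=\lceil(D_v-L)/B\rceil .
\]
Thus $\beta_v$ records the bin of $B$ consecutive integers that contains $D_v$. With
$C_0$ a large constant, call $Q$ \emph{tame} if $|\beta_v|\le C_0M/B$ for all
$v\in I$ and no bin receives more than $C_0B$ nodes. Call $Q$ \emph{admissible} if it
is tame and $Q\cap I=\{v\in I:D_v\le L\}$. For a fixed local $Q$, admissibility is
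determined by the vector $\beta$.

\begin{lemma}\label{lem:tame}
With probability $1-O(n^{-4})$, every local set is tame. In that case an admissible
set exists.
\end{lemma}
\begin{proof}
Split $Y_v$ into two independent sums, each with about $|Z|/2$ terms. By the
Berry--Esseen theorem, each has point probabilities $O(n^{-1/2})$. If $Y_v=m$, then
one of them deviates from its mean by at least $|m-\EE Y_v|/2$. Hoeffding's
inequality therefore gives
\[
\PP(Y_v=m)=O(n^{-1/2})\exp\big(-(m-\EE Y_v)^2/(2n)\big).
\]
The means $\EE Y_v$ are spaced at least $\kappa|Z|/n=\Omega(1)$ apart, so
$\sum_{v\in I}\PP(Y_v=m)=O(1)$. By the Chernoff bound, outside an event of
probability $O(n^{-4})$, every interval of length $3B$ contains $O(B)$ of the $Y_v$,
and $Y_v=L+O(M)$ for all $v\in I$.

For $S,S'\subseteq I$ with $|S|=B$, the sum $\sum_{v\in S}(d(v,S')-\rho|S'|)$ has mean
$O(BM^2/n)=o(B^2)$ and involves $O(BM)$ edges. It exceeds $B^2$ in absolute value
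with probability $\exp(-\Omega(B^3/M))=\exp(-\Omega(n^{0.65}))$. We may thus exclude
this for all pairs $S,S'$, of which there are at most $4^{2M+1}$. Then, for every
local $Q$, all but $2B$ nodes of $I$ satisfy $|d(v,Q\cap I)-\rho|Q\cap I||\le B$. Among
these nodes, those in a given bin have $Y_v$ in an interval of length $3B$. Hence $Q$
is tame. A minimizer of $\Psi_L$ among local sets is then admissible.
\end{proof}

\begin{lemma}\label{lem:cond}
Fix a local $Q$, and condition on a value of $\beta$ that makes it admissible.
\begin{enumerate}
\item[(a)] Given also $A_I$, the variables $D_v$ are independent, with point
probabilities at most $2/B$.
\item[(b)] Given also $D=(D_v)_{v\in I}$ and any collection of the other edge
indicators of $A_I$, an edge of $A_I$ is present with probability $\rho+O(M/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for integers $m=L+O(M)$,
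\begin{equation}\label{eq:flat}
\PP(Y_v=m+1)/\PP(Y_v=m)=1+O(M/n).
\end{equation}
A sum of independent Bernoulli variables is unimodal, and its modes lie within $1$
of its mean \cite{Darroch}. Reweighting the law of $Y_v$ by $e^{\theta Y_v}$, with
$|\theta|\le1$, gives another such sum, whose mean has moved by $\Omega(|\theta|n)$ in
the direction of $\theta$. For $\theta=KM/n$ with $K$ large, the new mean exceeds
$m+2$, so the ratio in \eqref{eq:flat} is at least $e^{-\theta}$. Using $-\theta$ shows
that it is at most $e^{\theta}$.

Given $A_I$ and $\beta$, the $D_v$ are translates of the $Y_v$, conditioned
independently on intervals of $B$ integers. Since $BM/n\to0$, part (a) follows from
\eqref{eq:flat}. For (b), given $D$, a graph $H$ on $I$ has probability proportional to
\[
\PP(A_I=H)\prod_{v\in I}\PP\big(Y_v=D_v-d_H(v,Q\cap I)\big).
\]
Inserting an edge $uv$ multiplies the first factor by $\rho_{uv}/(1-\rho_{uv})$. It
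changes at most two of the other factors, each by a ratio $1+O(M/n)$. This proves (b)
when all other indicators are given, and averaging gives the general case.
\end{proof}

To an admissible $Q$ of size $k$ we attach a reference ordering $\tau$. It agrees with
the planted ordering outside $I$, and sorts $I$ by increasing $D_v$, with ties in
planted order. Thus $T_k=Q$. For a large constant $C_1$ put
$g=\lceil C_1\ell/\log\ell\rceil$. We call an admissible set \emph{good} if
\begin{enumerate}
\item[(G1)] any $r$ consecutive integers contain $D_v$ for at most $C_1(r+\ell)$ nodes
$v\in I$, and for at most $g$ such nodes if $r\le\ell^{0.9}$;
\item[(G2)] $|d(v,J)-\rho|J||\le C_1\sqrt{|J|\ell}$ for all $v\in I$ and all
$\tau$-intervals $J\subseteq I$;
\item[(G3)] $|\x^TA\x-\rho(\sum_vx_v)^2|\le C_1\|\x\|_1\sqrt{|J|}$ whenever
$\x\in\{0,\pm1\}^n$ is supported in a $\tau$-interval $J\subseteq I$ with $|J|\ge\ell$.
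\end{enumerate}

\begin{lemma}\label{lem:good}
Under the conditioning of Lemma~\ref{lem:cond}, $Q$ is good with probability at least
$1-n^{-5}$.
\end{lemma}
\begin{proof}
Given $A_I$, the count in (G1) is a sum of independent indicators with mean at most
$2C_0r$. It is at least $m$ with probability at most $(2eC_0r/m)^m$. For
$m=C_1(r+\ell)$ this is at most $n^{-C_1}$. For $m=g$ and $r\le\ell^{0.9}$ it is at most
$n^{-C_1/20}$. There are $O(n^2)$ intervals to consider.

Given $D$, the ordering $\tau$ is fixed. For coefficients $c_e$ indexed by pairs in
$I$, Lemma~\ref{lem:cond}(b) and Azuma's inequality give
\begin{equation}\label{eq:azuma}
\PP\Big(\Big|\sum_ec_e(a_e-\rho)\Big|>t+O(M/n)\sum_e|c_e|\ \Big|\ D\Big)
\le2\exp\Big(-\frac{t^2}{2\sum_ec_e^2}\Big).
\end{equation}
Take $t=\frac12C_1\sqrt{|J|\ell}$ for (G2), where there are at most $n^3$ choices of $v$
and $J$. Take $t=\frac12C_1\|\x\|_1\sqrt{|J|}$ for (G3). The bound is then at most
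$2\exp(-C_1^2|J|/16)$, and each interval, of length at least $\ell$, supports $3^{|J|}$
vectors. In both cases the term with $M/n$ is $o(t)$, because $M^{3/2}/n\to0$. The
absence of loops contributes at most $1$ and $\|\x\|_1$, respectively. A union bound
finishes the proof when $C_1$ is large.
\end{proof}

The next lemma shows that one good set confines all of its competitors.

\begin{lemma}\label{lem:rigid}
Let $Q$ be good, of size $k$. Let $Q'\ne Q$ be local, with $d(u,Q')\le L+1$ for
$u\in Q'\cap I$ and $d(v,Q')\ge L$ for $v\in I\setminus Q'$. Then $Q\triangle Q'$ has at
most $2g$ nodes, all with $\tau_v=k+O(\ell)$, and at least one of them has
$D_v=L+O(\sqrt\ell)$.
\end{lemma}
\begin{proof}
Put $\x=\one_{Q'}-\one_Q$, $b=\|\x\|_1$ and $\eta_v=|D_v-L-\frac12|$. For
$v\in Q\triangle Q'$, admissibility of $Q$ and the assumption on $Q'$ give
\begin{equation}\label{eq:eta}
\eta_v=x_v(D_v-L-\tfrac12)=x_v\big(d(v,Q')-L-\tfrac12\big)-x_v(A\x)_v
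\le\tfrac12-x_v(A\x)_v\le b .
\end{equation}
By (G1), $\x$ is supported in a $\tau$-interval $J\subseteq I$ that contains rank $k$
or $k+1$ and has $\ell\le|J|=O(b+\ell)$. Summing \eqref{eq:eta} and using (G3),
\[
\sum_{v\in Q\triangle Q'}\eta_v\le\tfrac b2-\x^TA\x\le\tfrac b2+C_1b\sqrt{|J|}.
\]
So at least $b/2$ of these nodes have $\eta_v=O(\sqrt{b+\ell})$. The first part of (G1)
now gives $b=O(\sqrt{b+\ell}+\ell)$, that is, $b=O(\ell)$. The same nodes therefore have
$\eta_v=O(\sqrt\ell)$, and the second part of (G1) gives $b/2\le g$.
\end{proof}

We also need stable sets with an unusually large gap at the threshold. Define
\begin{equation}\label{eq:hw}
h=\big\lceil\ell/\sqrt{\log\ell}\,\big\rceil,\qquad w=\lceil\ell\log\ell\rceil,
\end{equation}
so that $g=o(h)$, $h=o(\ell)$ and $\ell=o(w)$. Call a good set of size $k$ \emph{wide}
if no $D_v$ with $v\in I$ lies in $(L-3h,L+3h]$, and $|d(v,J)-\rho|J||\le h$ for every
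node $v$ and every $\tau$-interval $J$ contained in
$I\cap(T_{k+2w}\setminus T_{k-2w})$.

\begin{lemma}\label{lem:uncond}
With probability at least $1-n^{-4}$, every admissible set is good. With probability
at least $n^{-o(1)}$, a wide set exists.
\end{lemma}
\begin{proof}
Let $N$, $N_{\rm good}$ and $N_{\rm wide}$ count the admissible, good and wide sets. If a
good set exists, Lemma~\ref{lem:rigid} shows that every admissible set arises from it
by changing at most $2g$ among $O(\ell)$ specified nodes. Hence, for every graph,
\[
N_{\rm wide}\le N_{\rm good}\le N_*,\qquad\text{where }
N_*=\exp\big(O(g\log(\ell/g))\big)=n^{o(1)}.
\]
Summing Lemma~\ref{lem:good} over $Q$ and $\beta$ gives
$\EE(N-N_{\rm good})\le n^{-5}\,\EE N$. It follows that $\EE N\le2N_*$, and then that
$\EE(N-N_{\rm good})\le2n^{-5}N_*\le n^{-4}$. This proves the first claim.

For the second, condition again on $\beta$. Only the nodes in two bins can have
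$D_v\in(L-3h,L+3h]$. By Lemma~\ref{lem:cond}(a), none does with probability at least
$(1-6h/B)^{2C_0B}=e^{-O(h)}=n^{-o(1)}$. Given $D$, by \eqref{eq:azuma}, the other
requirement for a wide set fails with probability at most
$O(w^3)e^{-\Omega(h^2/w)}=o(1)$. Subtracting the probability $n^{-5}$ that $Q$ is not
good, we find that $Q$ is wide with conditional probability at least $n^{-o(1)}$. Thus
$\EE N_{\rm wide}\ge n^{-o(1)}\EE N$, and $\EE N\ge1/2$ by Lemma~\ref{lem:tame}. Finally,
$\PP(N_{\rm wide}>0)\ge\EE N_{\rm wide}/N_*$.
\end{proof}

\subsection{Fine Location of the Optimum}
The following notions make no reference to the model, so an algorithm can use them.
Let $Q$ be an $L$-stable set of size $k$. Let $\hat\tau$ be any ordering of all the
nodes by increasing $d(\cdot,Q)$, and let $\hat T_j$ be its prefixes, so $\hat T_k=Q$.
A set is \emph{close} to $\hat\tau$ if it has flux at most $h$ and spread at most $w$
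with respect to $\hat\tau$. We call $Q$ a \emph{separator} if
\begin{equation}\label{eq:sep}
d(u,\hat T_j)-d(v,\hat T_j)>2h
\quad\text{for all }u\in\hat T_{k+w}\setminus Q,\ \ v\in Q\setminus\hat T_{k-w},\ \
|j-k|\le w .
\end{equation}

\begin{theorem}\label{thm:structure}
For fixed $\kappa$ and $\eps$, with probability $1-O(n^{-2})$, a nested random graph is
typical and has the following properties. For every $L\in\cL$, every $L$-stable set
$Q$ of size $k$, every choice of $\hat\tau$ and every optimal ordering $\pi$:
\begin{enumerate}
\item[(i)] each weakly $L$-stable set is close to $\hat\tau$ and differs from $Q$ in at
most $h$ nodes;
\item[(ii)] $P_j$ is close to $\hat\tau$ for $|j-k|\le h$;
\item[(iii)] if $Q$ is a separator, then $P_k=Q$.
\end{enumerate}
In addition,
\begin{enumerate}
\item[(iv)] for some $L_0\in\cL$, every $L_0$-stable set has size at most $\eps n/2$ and
is a separator for every choice of $\hat\tau$.
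\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:tame} and~\ref{lem:uncond}, we may assume that the graph is typical
and that, for every $L\in\cL$, all local sets are tame and all admissible sets are
good. Since $\Lambda=o(M)$, Lemma~\ref{lem:coarsestable} shows that weakly $L$-stable
sets are local. In particular $Q$ is good. Let $\tau$ be its reference ordering, and
write $D_v=d(v,Q)$ for all $v\in V$.

\emph{Comparing $\tau$ and $\hat\tau$.} Let $j\ge\eps n/16$. If $T_j$ or $\hat T_j$
differs from $[j]$, its extreme pair with respect to the planted ordering has
$D_u\le D_v$. By Lemma~\ref{lem:coarsestable} and \eqref{eq:drift}, both prefixes thus
have planted spread $O(\Lambda)$. For $|j-k|\le3w$ they are consequently local, and each
consists of $Z$ together with the nodes of $I$ having the smallest $D_v$. They can
differ only within one class of tied nodes, which has at most $g$ members by (G1). So
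at these levels, passing from $\tau$ to $\hat\tau$ changes ranks, fluxes, spreads and
the numbers $d(v,T_j)$ by at most $g$. A weakly $L$-stable set differs from $Q$ in at
most $2g$ nodes of rank $k+O(\ell)$, by Lemma~\ref{lem:rigid}. It therefore has flux at
most $4g$ and spread $O(\ell)$ with respect to $\hat\tau$, which proves (i).

\emph{Spread.} By the previous paragraph and Lemma~\ref{lem:coarse}, hypothesis
\eqref{eq:hyp} holds for $\tau$, with $y=k$ and $W$ a power of two of order $\Lambda$. At
this and all smaller scales, the set $J$ of Lemma~\ref{lem:halve} lies in $I$. For
$u,v\in J$ with $\tau_u>\tau_v$, and $|j-k|\le4W$, properties (G2) and (G1) give
\[
d(u,T_j)-d(v,T_j)=D_u-D_v+O(\sqrt{W\ell})
\ge\frac{\tau_u-\tau_v}{C_1}-O(\ell+\sqrt{W\ell}).
\]
For $W\ge\ell$, the form in (R2) is $O(W^{3/2})$ by (G3). Thus Lemma~\ref{lem:halve}
applies with $c=1/C_1$ as long as $W\ge K\ell$, for a large constant $K$. We arrive at
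\eqref{eq:hyp} with $y=k$ and $W=W_0$, where $\ell\le W_0=O(\ell)$.

\emph{Flux.} Apply Lemma~\ref{lem:resort} with $W=W_0$, and expand $e(P_j)$ and
$e(P'_j)$ about $Q$. By (G3), both quadratic terms equal
$\frac12\rho(|P_j|-k)^2+O(\ell^{3/2})$. Hence
\begin{equation}\label{eq:energy}
\sum_{|j-k|\le4W_0}\ \sum_{(u,v)\in\cM_j}(D_u-D_v)=O(\ell^{5/2}),
\end{equation}
where every term is nonnegative. Suppose that some level within $2W_0$ of $k$ has flux
at least $3g$. Then at least $g$ levels $j$ within $3W_0$ of $k$ have flux at least
$2g$. At each of them $P'_j=T_j$, so at least $g$ pairs of $\cM_j$ have
$\tau_u-\tau_v>g$. Such a pair has $D_u-D_v\ge\ell^{0.9}-1$ by (G1). The left side of
\eqref{eq:energy} is then $\Omega(\ell^{2.9}/\log^2\ell)$, a contradiction. So for
$|j-k|\le2W_0$, the set $P_j$ has flux at most $4g$ and spread at most $W_0+g$ with
respect to $\hat\tau$. It is therefore close to $\hat\tau$ throughout this range, which
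proves (ii).

\emph{Separators.} Suppose $P_k\ne Q$, and take $u\in P_k\setminus Q$ and
$v\in Q\setminus P_k$. By the spread bound, their $\hat\tau$-ranks lie in $(k-w,k+w]$,
and $k-W_0<\pi_u<\pi_v\le k+W_0$. By \eqref{eq:swap}, some $j$ within $W_0$ of $k$ has
$d(u,P_j)\le d(v,P_j)$. Since $P_j$ is close to $\hat\tau$, we get
$d(u,\hat T_j)-d(v,\hat T_j)\le2h$, so $Q$ is not a separator. This proves (iii).

For (iv), choose $\Omega(n/M)$ values of $L$ with $\eps n/4\le k_L\le\eps n/3$ and with
pairwise disjoint windows $I$. The existence of a wide set for $L$ depends only on
edges whose larger endpoint lies in its window, so these events are independent. By
Lemma~\ref{lem:uncond}, they all fail with probability at most
$\exp(-n^{0.45-o(1)})$. Let $L_0$ be a value that has a wide set. Any $L_0$-stable set
$Q$ must equal this wide set, since otherwise Lemma~\ref{lem:rigid} would place some
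$D_v$ inside the gap. Its size is $k_{L_0}+O(\Lambda)\le\eps n/2$. For $u,v,j$ as in
\eqref{eq:sep}, the definition of a wide set gives
$d(u,T_j)-d(v,T_j)\ge D_u-D_v-2h\ge4h$. Replacing $T_j$ by $\hat T_j$ loses at most
$2g<2h$, so $Q$ is a separator.
\end{proof}

\subsection{Algorithm}\label{subsec:alg}
Theorem~\ref{thm:structure} reduces both discrete problems to a search among close
sets.

\medskip
\noindent\textbf{Algorithm 1: exact core ranking.}

\noindent\emph{Input:} adjacency matrix $A$ and $\eps\in(0,1)$. Take $h,w$ from
\eqref{eq:hw}, and let $\Delta$ be the maximum degree.
\begin{enumerate}
\item Set $Q=V$. For $L=\Delta,\Delta-1,\dots,0$:
\begin{enumerate}
\item while some node violates $L$-stability, add it to $Q$ or remove it from $Q$;
\item store $Q_L=Q$ and an ordering $\hat\tau^L$ by increasing $d(\cdot,Q)$;
\item if $|Q|\le\eps n/2$ and $Q$ is a separator, set $Q_*=Q$ and go to step 2.
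\end{enumerate}
If the loop runs out, report failure.
\item For each stored $L$ and each $j$ within $h$ of $|Q_L|$, list the family
$\cC_{L,j}$ of sets of size $j$ that are close to $\hat\tau^L$, with their values of
$e$.
\item For each $j>|Q_*|$, choose one $L(j)$ for which $\cC_{L(j),j}$ was listed. By
dynamic programming, minimize $\sum_je(S_j)$ over chains
$Q_*=S_{|Q_*|}\subset\dots\subset S_n=V$ with $S_j\in\cC_{L(j),j}$ for $j>|Q_*|$.
\end{enumerate}
\emph{Output:} an ordering that puts $Q_*$ first, in any order, and then follows the
chain; and, for each $j\ge\eps n$, a listed set of size $j$ with the least value of $e$.
\medskip

We can now prove the result announced in section~\ref{sec:mot}.

\begin{theorem}\label{thm:main}
Fix $\kappa$ and $\eps$, and let the input be a nested random graph with arbitrarily
relabelled nodes. With probability $1-O(n^{-2})$, Algorithm~1 stops after $n^{2+o(1)}$
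operations and returns
\begin{enumerate}
\item[(a)] an ordering that coincides with a solution of \eqref{eq:rank} at every
position above $\eps n$, and
\item[(b)] a solution of \eqref{eq:part} for every $j$ with $\eps n\le j\le n$.
\end{enumerate}
For the logistic model with fixed $s>0$ and $t$, the positions in {\rm(a)} are those of
a maximum likelihood ordering.
\end{theorem}
\begin{proof}
Assume the conclusions of Theorem~\ref{thm:structure}. They cover all stable sets and
all ways of breaking ties, so the labelling is irrelevant. By \eqref{eq:B1},
$\Delta\le\mu(n)+M$. Also $L_0<\Delta$, because $V$ is $L$-stable for $L\ge\Delta$. By
(iv), step 1 stops at some $L_*\ge L_0$, so every visited $L$ belongs to $\cL$. By (i),
consecutive sets $Q_{L+1}$ and $Q_L$ differ in at most $h$ nodes. Hence $L(j)$ exists
for every $j$ with $|Q_*|<j\le n$.

Let $\pi$ be optimal. By (iii) it has $Q_*$ as a prefix, and by (ii) its later prefixes
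form a feasible chain in step 3. Replacing them by the computed chain cannot increase
the sum in \eqref{eq:rank}. This proves (a).

Let $P$ solve \eqref{eq:part} with $j\ge\eps n$, and put $L=\max_{u\in P}d(u,P)\le\Delta$.
No exchange of two nodes improves $P$, so $P$ is weakly $L$-stable. By
Lemma~\ref{lem:coarsestable}, $L\ge\mu(j)-O(\Lambda)$ and
$L_*=\mu(|Q_*|)+O(\Lambda)$. As $j-|Q_*|\ge\eps n/2$, we have $L>L_*$, so $L$ was
visited. By (i), $P\in\cC_{L,j}$. This proves (b).

It remains to count operations. By \eqref{eq:expand} and \eqref{eq:eta},
$\Psi_L(Q_{L+1})-\Psi_L(Q_L)=O(h^2)$. So step 1(a) makes $O(h^2)$ moves for each $L$,
and each move costs $O(n)$ if the numbers $d(v,Q)$ are kept up to date. Sorting and
testing \eqref{eq:sep} cost $n^{1+o(1)}$ for each of at most $n$ values of $L$. A close
set of size $j$ is specified by at most $h$ deletions among $w$ nodes and at most $h$
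insertions among $w$ nodes. Hence
\[
|\cC_{L,j}|\le(ew/h)^{2h}
=\exp\Big(O\Big(\frac{\ell\log\log\ell}{\sqrt{\log\ell}}\Big)\Big)=n^{o(1)}.
\]
Step 2 thus lists $n^{1+o(1)}$ sets. Each differs from its $Q_L$ in $O(h)$ nodes, so
\eqref{eq:expand} gives its value in $O(n)$ operations. Step 3 examines $n^{o(1)}$ pairs
of sets at each level, at cost $O(n)$ per pair.
\end{proof}

The coarse estimates give a slower method that ranks every node.

\begin{corollary}\label{cor:all}
For a nested random graph with fixed $\kappa$, a complete solution of \eqref{eq:rank}
can be found in $\exp(n^{3/4+o(1)})$ operations, with probability $1-O(n^{-2})$.
\end{corollary}
\begin{proof}
Let the graph be typical, and sort its nodes by degree. The extreme pair $(u,v)$ of a
prefix, with respect to the planted ordering, has $d(u,V)\le d(v,V)$. So
\eqref{eq:drift} and \eqref{eq:B1} give $(u-v)^2\le u(u-v)=O(n\Lambda)$. By
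Lemma~\ref{lem:coarse}, every prefix of an optimal ordering then has flux at most
$n^{3/4}\ell$ with respect to the degree ordering. There are $\exp(O(n^{3/4}\ell^2))$
such sets, and we apply dynamic programming to all of them.
\end{proof}

\section{Comparison with the Spectral and Degree Rankings}\label{sec:compare}
For $p>\alpha>1$, the nonlinear spectral method sorts the entries of the maximizer of
\[
\sum_{i,j}a_{ij}(x_i^\alpha+x_j^\alpha)^{1/\alpha}
\quad\text{subject to}\quad\x\ge0,\ \ \|\x\|_p=1 .
\]
On a connected graph the maximizer is positive and satisfies a nonlinear eigenvalue
equation \cite[section~4]{TH}. Put $r=p/\alpha-1>0$ and $\theta=1-1/\alpha\in(0,1)$.
After scaling, the numbers $z_i=x_i^\alpha$ satisfy this equation in the form
\begin{equation}\label{eq:nsm}
n\,z_i^{r}=\sum_ja_{ij}(z_i+z_j)^{-\theta}.
\end{equation}
Ties may be broken arbitrarily, and any ordering may be used if the graph is
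disconnected.

\begin{theorem}\label{thm:compare}
Fix $\kappa$ and $p>\alpha>1$. In a nested random graph, let $\sigma$ be the nonlinear
spectral ordering, the degree ordering or the planted ordering. Then
\[
\EE\ \min_{\pi\ {\rm optimal}}\ \sum_{n/2\le v\le3n/4}|\sigma_v-\pi_v|=\Omega(n^{3/2}).
\]
\end{theorem}
\begin{proof}
Consider nodes $n/2\le u<v\le3n/4$ with $v-u\le\sqrt n$, and put $S=[u-1]$. We show
that, with probability $\Omega(1)$, we have $\sigma_u<\sigma_v$ while every optimal $\pi$
has $\pi_u>\pi_v$.

\emph{The optimal orderings.} Take $\eps=1/4$ and work on the event used in the proof of
Theorem~\ref{thm:structure}. We claim that
\begin{equation}\label{eq:mlorder}
d(u,S)-d(v,S)\ge2\sqrt n\quad\text{implies}\quad\pi_u>\pi_v .
\end{equation}
Otherwise \eqref{eq:swap} gives a level $j$ with $d(u,P_j)\le d(v,P_j)$, and
$j=u+O(\Lambda)$ by Lemma~\ref{lem:coarse}. The set $P_j$ differs from the good set
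$Q=Q_{L(j)}$ in $O(h)$ nodes, and $u,v$ lie in the corresponding window $I$. Apply (G2)
to $Q\cap I$ and \eqref{eq:B1} to $S\setminus Z$. This gives
\[
d(u,P_j)-d(v,P_j)=d(u,S)-d(v,S)+O(\sqrt{M\ell})>0,
\]
a contradiction.

\emph{The spectral ordering.} Condition on the graph $G'$ obtained by deleting $u$ and
$v$. With probability $1-o(1)$, $G'$ is connected and has minimum degree at least
$\kappa n/2$, and the full graph is connected too. Let $z'$ be a positive solution of
\eqref{eq:nsm} for $G'$, with the same factor $n$. Equation \eqref{eq:nsm} gives
$z_i^{r+\theta}\le1$ for all $i$, and then $z_i^r\ge\kappa/4$ for $i\ne u,v$. The same
bounds hold for $z'$. For $i\neq u,v$ put $\xi_i=z_i-z'_i$. Subtract the two equations
at node $i$, multiply by $\xi_i$ and sum. Each edge $ij$ of $G'$ contributes
\[
(\xi_i+\xi_j)\big((z_i+z_j)^{-\theta}-(z'_i+z'_j)^{-\theta}\big)\le0
\]
to the right side, and the edges to $u,v$ contribute $O(\|\xi\|_1)$. The left side is
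$\Omega(n\|\xi\|_2^2)$, and $n\|\xi\|_2^2\ge\|\xi\|_1^2$. Hence $\|\xi\|_1=O(1)$, and
\begin{equation}\label{eq:cavity}
n\,z_i^r=\sum_{j\ne u,v}a_{ij}(z_i+z'_j)^{-\theta}+O(1),\qquad i\in\{u,v\}.
\end{equation}
Let $\zeta\in(0,1]$ solve $n\zeta^r=\sum_{j\ne u,v}\rho_{uj}(\zeta+z'_j)^{-\theta}$, and
put $\gamma_j=(\zeta+z'_j)^{-\theta}$. These weights are determined by $G'$ and lie
between positive constants. For $i\in\{u,v\}$ define
\[
X_i=\sum_{j\in S}(a_{ij}-\rho_{uj}),\qquad
U_i=\sum_{j\ne u,v}(a_{ij}-\rho_{uj})\gamma_j .
\]
The left side of \eqref{eq:cavity} increases with $z_i$ and the sum decreases. So
$U_u\le-\sqrt n$ forces $z_u<\zeta$, and $U_v\ge\sqrt n$ forces $z_v>\zeta$. With the
weights $\gamma_j=1$ instead, the same two inequalities force $d(u,V)<d(v,V)$. The
planted ordering puts $u$ below $v$ in any case.

\emph{Disagreement.} By \eqref{eq:mlorder}, it suffices that
\[
X_u\ge\sqrt n,\quad U_u\le-\sqrt n,\qquad X_v\le-\sqrt n,\quad U_v\ge\sqrt n .
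\]
All four variables have conditional mean $O(\sqrt n)$. By the Berry--Esseen theorem,
$X_u\ge\sqrt n$ has probability at least some constant $c_0>0$. By Chebyshev's
inequality, for a large constant $K$, the part of $U_u$ coming from $S$ exceeds
$K\sqrt n$ with probability at most $c_0/2$. The rest of $U_u$ is an independent sum of
at least $n/4$ terms, and it is below $-(K+1)\sqrt n$ with probability $\Omega(1)$. The
two conditions on $v$ are treated symmetrically, and given $G'$ they are independent of
those on $u$.

There are $\Omega(n^{3/2})$ pairs $u,v$. So the expected number of pairs that $\sigma$
orders oppositely to every optimal $\pi$ is $\Omega(n^{3/2})$. Given $\pi$, charge each
such pair to its member $i$ with the larger displacement $|\sigma_i-\pi_i|$. The
$\pi$-ranks of the pair differ by at most $2|\sigma_i-\pi_i|$, so $i$ is charged at most
$4|\sigma_i-\pi_i|$ times. The theorem follows.
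\end{proof}

By Lemma~\ref{lem:coarse}, the nodes in this sum have optimal rank at least
$n/2-O(\Lambda)$. For the output of Algorithm~1 with $\eps=1/4$, the same minimum is
therefore zero with probability $1-O(n^{-2})$.

\section{Discussion}\label{sec:disc}
Work on core--periphery detection has generally accepted either a heuristic for the
discrete problem or an exact solution of a relaxed one. On dense nested random graphs,
and away from the most peripheral nodes, neither compromise is necessary. The noise
that moves the optimum $\sqrt n$ positions from the planted ordering also spreads out
the degrees into a stable set. As a result only $n^{o(1)}$ sets compete at each level,
and at some levels there is no competition.

Some restriction on the size of the periphery is to be expected in
Theorem~\ref{thm:main}(b). Let $\rho_0=(1+e^{st})^{-1}$. Adding independent random edges
to an Erd\H os--R\'enyi graph $G(n,\rho_0)$ produces a logistic graph. Its first
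$\lfloor n/\ell\rfloor$ nodes have edge probabilities $\rho_0+o(1)$, so with probability
tending to one they contain an independent set of size
$(2-o(1))\log_{1/(1-\rho_0)}n$ \cite{GM}. Solving \eqref{eq:part} for all $j$ would
therefore find an independent set of this size in $G(n,\rho_0)$. Doing so in polynomial
time is a long-standing problem raised by Karp \cite{Karp}. We have no such reduction
for the ranking problem, and we do not know whether Corollary~\ref{cor:all} can be
improved to polynomial time.

Our results concern optimization. They do not say that the exact optimum estimates the
planted ordering better than the spectral method does. They are also asymptotic: the
proofs need $n$ to be very large, and we make no claim about the speed of Algorithm~1
at practical sizes. Finally, the analysis uses edge probabilities bounded away from
zero and one. Whether exact solutions are within reach for sparse core--periphery
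models remains open.

\end{document}
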